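\documentclass{article}
\usepackage{fullpage}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{\sffamily Theorem}[section]
\newtheorem{lemma}[theorem]{\sffamily Lemma}
\newtheorem{assumption}[theorem]{\sffamily Assumption}
\newtheorem{remark}[theorem]{\sffamily Remark}
\newtheorem{definition}[theorem]{\sffamily Definition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\J}{\mathcal{J}_p^{\X}}
\newcommand{\Js}{\mathcal{J}_{p^*}^{\X^*}}
\newcommand{\B}{\mathbf{B}_p}
\newcommand{\xh}{\widehat{x}}
\newcommand{\DP}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\Null}{null}

\begin{document}
\title{A Short Proof of the Convergence of Stochastic Gradient Descent\\
for Linear Inverse Problems in Banach Spaces}
\author{Claude}
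\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
B.~Jin and Kereta proved that stochastic gradient descent (SGD) for a linear inverse problem converges almost surely in norm, provided the solution space is smooth and $p$-convex; the data space may be any Banach space. We give a short proof of this theorem. The Bregman error is a convex function of a dual variable, and its infimum is zero. If the error stalled above zero, the dual iterates would be bounded and the residuals would stay away from zero, which the descent inequality forbids. The proof needs no martingale convergence theorem, no subsequences and no Cauchy argument. It allows constant step-sizes and identifies the limit for every initial guess. The same idea gives the regularising property under \textit{a priori} stopping, without a stability analysis and without uniform smoothness of either space.
\end{abstract}

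\section{Introduction}

Let $\X$ and $\Y$ be real Banach spaces and let $A:\X\to\Y$ be linear and bounded. We are interested in recovering a solution of
\begin{equation}\label{eq:inv}
Ax=y
\end{equation}
from exact data $y\in\range(A)$, or from data $y^\delta$ with $\|y^\delta-y\|\le\delta$. When \eqref{eq:inv} is a large system, stochastic gradient descent (SGD) saves work by visiting one randomly drawn equation in each step. Posing the method in Banach spaces lets one adapt $\X$ to sparse solutions and $\Y$ to non-Gaussian noise.

The basic convergence theorem in this setting is due to B.~Jin and Kereta \cite[Theorem 3.8]{JK}. It assumes that $\X$ is smooth and $p$-convex, that $\Y$ is arbitrary, and that the step-sizes satisfy $\sum_k\mu_k=\infty$ and $\sum_k\mu_k^{p^*}<\infty$. It asserts that the iterates converge almost surely to a solution, which is the minimum norm solution if the initial guess satisfies a range condition. The proof in \cite{JK} begins with the Robbins--Siegmund theorem. It then selects a subsequence along which the residual reaches record lows, refines it by weak compactness, and shows that it is Cauchy by means of the three-point identity. A second use of the descent inequality, now relative to the random limit, gives the convergence of the whole sequence, and finally the limit is identified. The Cauchy argument comes from the analysis of the Landweber method \cite{HNS,SLS}, and versions of it in expectation are used for stochastic methods with convex penalties \cite{JLZ,GFHF}.

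In this work we fix the limit $\xh$ in advance and show directly that the Bregman distance to $\xh$ tends to zero. Apart from the usual descent inequality, two observations suffice.
\begin{enumerate}
\item The Bregman error of the $k$-th iterate is $D(\lambda_k)$, where $\lambda_k\in\Y^*$ accumulates the updates, and $D$ is a convex function with $\inf D=0$ whose gradient is the residual. If the error stalls, then convexity gives $\|\lambda_k-\eta\|\,r_k\ge\epsilon$ for some fixed $\eta$ and $\epsilon>0$, where $r_k$ is the norm of the residual.
\item This inequality turns the triangle inequality for $\|\lambda_k-\eta\|$ into a multiplicative bound with a convergent product. Hence $\lambda_k$ is bounded and $r_k$ is bounded below, which contradicts descent.
\end{enumerate}
The complete proof consists of Lemma \ref{lem:dual} and the two paragraphs proving Theorem \ref{thm:main}, and the latter contains \cite[Theorem 3.8]{JK}. With little extra work we recover the convergence in expectation, the convergence for the generalised Kaczmarz model and the regularising property \cite[Theorems 3.10, 3.13 and 4.3]{JK}, each under weaker hypotheses, cf. Theorems \ref{thm:mean}, \ref{thm:q} and \ref{thm:reg}. We do not revisit the convergence rates in \cite{JK}.

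Both observations have predecessors. Q.~Jin, Lu and Zhang \cite{JLZ} interpreted the iteration as a randomised block gradient method for the dual problem. The closest work is that of Q.~Jin \cite[Section 3]{J26}, who obtains rates by comparing $\lambda_k$ with an arbitrary dual element; the lower bound in \eqref{eq:D} below is the counterpart of his inequality (3.10). In both papers $\Y$ is a Hilbert space and the penalty is strongly convex. In \cite{J26} the distance $\|\lambda_k-\eta\|$ is controlled by expanding its square, which is not possible for the data spaces admitted in \cite{JK}. Our substitute, the second observation, adapts an idea from greedy approximation that goes back to Jones \cite{Jones} and to DeVore and Temlyakov \cite{DT}: one weighs the size of the gradient against the distance travelled. For convex functions on Banach spaces, see Temlyakov \cite[Lemma 3.1 and Section 5]{T12}. The convergence theorems there concern deterministic greedy steps and assume a bounded sublevel set, whereas $D$ need not even have a minimiser. Our contribution is to combine these ideas into a proof for SGD with an arbitrary data space. No result of the works just mentioned is used.

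Section \ref{sec:prelim} states the textbook facts on which we rely. Section \ref{sec:exact} treats exact data, and Section \ref{sec:noisy} noisy data.

All norms are written $\|\cdot\|$, the space being clear from the argument, and $\DP{\cdot}{\cdot}$ is the pairing between a dual space and the underlying space. We write $A^*$ for the adjoint, $p^*=p/(p-1)$ for the conjugate exponent, and a.s. for almost surely. Closures are taken in norm.

\section{Preliminaries on Banach spaces}\label{sec:prelim}

Everything in this section can be found in \cite[Chapter 2]{SKHK}.

\subsection{Duality map}

\begin{definition}
For a Banach space $\Z$ and $p>1$, the \emph{duality map} is
\[
\mathcal{J}_p^{\Z}(z)=\big\{z^*\in\Z^*:\ \DP{z^*}{z}=\|z\|^p,\ \|z^*\|=\|z\|^{p-1}\big\}.
\]
This set is non-empty, and $\jmath_p^{\Z}$ stands for any fixed selection.
\end{definition}

The space $\X$ is \emph{smooth} if $\J$ is single-valued. It is \emph{$p$-convex}, where $p\ge2$, if there is $K>0$ such that $1-\frac12\|z+w\|\ge K\|z-w\|^p$ for all unit vectors $z,w$.

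\begin{theorem}\label{thm:geometry}
Let $\X$ be smooth and $p$-convex.
\begin{enumerate}
\item[{\rm(i)}] $\X$ is reflexive, and $\frac1p\|\cdot\|^p$ is strictly convex with G\^ateaux derivative $\J$. The map $\J:\X\to\X^*$ is bijective, with inverse $\Js$.
\item[{\rm(ii)}] There is $G_{p^*}>0$ such that for all $u,v\in\X^*$,
\begin{equation}\label{eq:smooth}
0\le\frac1{p^*}\|u+v\|^{p^*}-\frac1{p^*}\|u\|^{p^*}-\DP{v}{\Js(u)}\le\frac{G_{p^*}}{p^*}\|v\|^{p^*}.
\end{equation}
\end{enumerate}
\end{theorem}

The lower bound in \eqref{eq:smooth} is convexity, and the upper bound is the $p^*$-smoothness of $\X^*$.

\subsection{Bregman distance}

\begin{definition}
For smooth $\X$, the \emph{Bregman distance} between $z,w\in\X$ is
\[
\B(z,w)=\frac1{p^*}\|z\|^p+\frac1p\|w\|^p-\DP{\J(z)}{w}.
\]
\end{definition}

Clearly $\B(z,z)=0$. If $\X$ is also $p$-convex, there is $C_p>0$ such that
\begin{equation}\label{eq:coercive}
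\B(z,w)\ge\frac{C_p}{p}\|z-w\|^p\quad\text{for all }z,w\in\X.
\end{equation}

\section{Convergence analysis for exact data}\label{sec:exact}

We work under the hypotheses on the spaces made in \cite[Section 3]{JK}.

\begin{assumption}\label{ass}
$\X$ is a smooth, $p$-convex Banach space, and $\Y_1,\dots,\Y_N$ are any Banach spaces. Equation \eqref{eq:inv} is a solvable system $A_ix=y_i$, $i=1,\dots,N$, with bounded linear operators $A_i:\X\to\Y_i$.
\end{assumption}

Given $x_0\in\X$ and deterministic step-sizes $\mu_k>0$, SGD reads
\begin{equation}\label{eq:sgd}
x_{k+1}=\Js\Big(\J(x_k)-\mu_{k+1}A_i^*\jmath_p^{\Y_i}(A_ix_k-y_i)\Big),\qquad i=i_{k+1},
\end{equation}
where $i_1,i_2,\dots$ are independent and uniformly distributed on $\{1,\dots,N\}$. The iterate $x_k$ is a function of $(i_1,\dots,i_k)$ and so takes finitely many values, which settles all questions of measurability and integrability. The iteration does not depend on the product norm on $\Y=\Y_1\times\dots\times\Y_N$. We choose $\|y\|^p=\sum_i\|y_i\|^p$, so that $\Y^*$ is the $\ell^{p^*}$-product of the spaces $\Y_i^*$. We also set
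\[
L_{\max}=\max_i\|A_i\|\quad\text{and}\quad\kappa=\frac{G_{p^*}}{p^*}L_{\max}^{p^*}.
\]

The solution set $\X_{\min}=\{x:Ax=y\}$ is a non-empty closed affine subspace of a reflexive space, and $\B(x_0,\cdot)$ is continuous, coercive and strictly convex. Hence there is a unique element
\[
\xh=\operatorname*{argmin}_{x\in\X_{\min}}\B(x_0,x).
\]
If $\J(x_0)\in\overline{\range(A^*)}$, then $\J(x_0)$ vanishes on $\Null(A)$ and is therefore constant on $\X_{\min}$. In that case $\xh$ is the \emph{minimum norm solution} $x^\dagger$.

Every step of \eqref{eq:sgd} changes $\J(x_k)$ by an element of $\range(A^*)$. This suggests defining
\[
x(\lambda)=\Js\big(\J(x_0)+A^*\lambda\big)\quad\text{and}\quad D(\lambda)=\B(x(\lambda),\xh),\qquad\lambda\in\Y^*.
\]

\begin{lemma}\label{lem:dual}
Let Assumption \ref{ass} hold. Then $\inf_{\Y^*}D=0$, and for all $\lambda,h\in\Y^*$,
\begin{equation}\label{eq:D}
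0\le D(\lambda+h)-D(\lambda)-\DP{h}{Ax(\lambda)-y}\le\frac{G_{p^*}}{p^*}\|A^*h\|^{p^*}.
\end{equation}
\end{lemma}
\begin{proof}
For $u\in\X^*$ let $F(u)=\frac1{p^*}\|u\|^{p^*}+\frac1p\|\xh\|^p-\DP{u}{\xh}$. Then $F(\J(x))=\B(x,\xh)\ge0$ for all $x$, and $D(\lambda)=F(\J(x_0)+A^*\lambda)$. Since $A\xh=y$, \eqref{eq:D} is just \eqref{eq:smooth} with $u=\J(x_0)+A^*\lambda$ and $v=A^*h$.

For $z\in\Null(A)$, the derivative of $t\mapsto\B(x_0,\xh+tz)$ vanishes at $t=0$, that is, $\DP{\J(\xh)-\J(x_0)}{z}=0$. As $\X$ is reflexive, the annihilator of $\Null(A)$ is $\overline{\range(A^*)}$. Thus $\J(\xh)$ is a limit of points $\J(x_0)+A^*\lambda$. Since $F$ is continuous and $F(\J(\xh))=0$, we get $\inf D=0$.
\end{proof}

\subsection{Convergence for the Kaczmarz model}

Let $h_k\in\Y^*$ have the entry $-\mu_{k+1}\jmath_p^{\Y_i}(A_ix_k-y_i)$ in position $i=i_{k+1}$ and zeros elsewhere. Then \eqref{eq:sgd} says that
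\[
x_k=x(\lambda_k),\qquad\text{where }\lambda_0=0\text{ and }\lambda_{k+1}=\lambda_k+h_k.
\]
With $\rho_k=\|A_{i_{k+1}}x_k-y_{i_{k+1}}\|$, the definition of the duality map gives
\begin{equation}\label{eq:h}
\DP{h_k}{Ax_k-y}=-\mu_{k+1}\rho_k^p,\qquad\|h_k\|=\mu_{k+1}\rho_k^{p-1},\qquad\|A^*h_k\|\le L_{\max}\|h_k\|.
\end{equation}

We can now prove the main result. Its second step-size condition holds whenever $\mu_k\to0$, and in particular under the hypothesis $\sum_k\mu_k^{p^*}<\infty$ of \cite[Theorem 3.8]{JK}.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold, and let $\sum_{k=1}^\infty\mu_k=\infty$ and $\limsup_{k\to\infty}\kappa\mu_k^{p^*-1}<1$. Then for every $x_0\in\X$ the iterates \eqref{eq:sgd} converge a.s. to the solution $\xh$ of \eqref{eq:inv}:
\[
\lim_{k\to\infty}\B(x_k,\xh)=\lim_{k\to\infty}\|x_k-\xh\|=0\quad\text{a.s.}
\]
In particular, if $\J(x_0)\in\overline{\range(A^*)}$, then $\B(x_k,x^\dagger)\to0$ a.s.
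\end{theorem}
\begin{proof}
Let $\Delta_k=\B(x_k,\xh)=D(\lambda_k)$ and $r_k=\|Ax_k-y\|$. Choose $c>0$ and $m$ with $1-\kappa\mu_{k+1}^{p^*-1}\ge c$ for $k\ge m$. The upper bound in \eqref{eq:D}, together with \eqref{eq:h} and $(p-1)p^*=p$, gives
\begin{equation}\label{eq:descent}
\Delta_{k+1}\le\Delta_k-\mu_{k+1}\rho_k^p+\kappa\mu_{k+1}^{p^*}\rho_k^p\le\Delta_k-c\mu_{k+1}\rho_k^p,\qquad k\ge m.
\end{equation}
So $\Delta_k$ converges on every sample path. Since $i_{k+1}$ is uniform and independent of $x_k$, we have $\E[r_k^p]=N\E[\rho_k^p]$. Summing \eqref{eq:descent} thus yields $\E\big[\sum_{k\ge m}\mu_{k+1}r_k^p\big]\le N\E[\Delta_m]/c<\infty$, and hence a.s.
\begin{equation}\label{eq:sum}
\sum_{k=0}^\infty\mu_{k+1}r_k^p<\infty.
\end{equation}

Fix a path on which \eqref{eq:sum} holds, and suppose that $\lim_k\Delta_k>0$. Since $\inf D=0$, there are $\eta\in\Y^*$ and $\epsilon>0$ with $D(\eta)+\epsilon\le\Delta_k$ for all large $k$. Put $t_k=\|\lambda_k-\eta\|$. For these $k$, the lower bound in \eqref{eq:D} gives
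\begin{equation}\label{eq:gap}
\epsilon\le D(\lambda_k)-D(\eta)\le\DP{\lambda_k-\eta}{Ax_k-y}\le t_kr_k.
\end{equation}
Using the triangle inequality with $\rho_k\le r_k$, and then $1\le t_kr_k/\epsilon$, we obtain
\begin{equation}\label{eq:growth}
t_{k+1}\le t_k+\mu_{k+1}r_k^{p-1}\le t_k\big(1+\mu_{k+1}r_k^p/\epsilon\big).
\end{equation}
By \eqref{eq:sum} the product of these factors converges, so $t_k\le T$ for some $T\in(0,\infty)$. Now \eqref{eq:gap} shows that $r_k\ge\epsilon/T$ for all large $k$. As $\sum_k\mu_k=\infty$, this contradicts \eqref{eq:sum}. Hence $\Delta_k\to0$, and $\|x_k-\xh\|\to0$ by \eqref{eq:coercive}.
\end{proof}

\begin{remark}
The proof does not claim that $(\lambda_k)$ is bounded; boundedness is derived only from the supposition that is being refuted. Nor does it need $D$ to attain its infimum, which would amount to the source condition $\J(\xh)-\J(x_0)\in\range(A^*)$. The quantities $\eta$, $\epsilon$ and $T$ may depend on the path, since no expectation is taken after they are chosen.
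\end{remark}

Convergence in expectation needs no further condition on the step-sizes.

\begin{theorem}\label{thm:mean}
Under the conditions of Theorem \ref{thm:main}, $\E[\B(x_k,\xh)]\to0$, and $\E[\|x_k-\xh\|^s]\to0$ for every $s>0$. If $\J$ is norm-to-norm continuous, as it is for uniformly smooth $\X$, then also $\E[\|\J(x_k)-\J(\xh)\|^s]\to0$.
\end{theorem}
\begin{proof}
By \eqref{eq:descent}, for $k\ge m$ the error $\Delta_k$ is at most the largest of the finitely many values of $\Delta_m$. By \eqref{eq:coercive}, $\|x_k\|$ and $\|\J(x_k)\|=\|x_k\|^{p-1}$ then have deterministic bounds too. All claims follow from Theorem \ref{thm:main} by dominated convergence.
\end{proof}

\subsection{Convergence for the generalised Kaczmarz model}

In \cite[Section 3.2]{JK} the residual is raised to a power $q\in(1,2]$ that may differ from $p$. The argument above covers the range $1<q\le p$.

\begin{theorem}\label{thm:q}
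Let Assumption \ref{ass} hold, let $1<q\le p$, and replace $\jmath_p^{\Y_i}$ by $\jmath_q^{\Y_i}$ in \eqref{eq:sgd}. If $\sum_k\mu_k=\infty$ and $\sum_k\mu_k^{p^*}<\infty$, then the conclusions of Theorems \ref{thm:main} and \ref{thm:mean} hold.
\end{theorem}
\begin{proof}
Give $\Y$ the $\ell^q$-product norm, which does not affect Lemma \ref{lem:dual}. Then $\rho_k\le r_k$, $\E[r_k^q]=N\E[\rho_k^q]$, and \eqref{eq:h} holds with $q$ in place of $p$. From $q\le p$ we get $(q-1)p^*\le q$, so $\rho_k^{(q-1)p^*}\le1+\rho_k^q$. The upper bound in \eqref{eq:D} therefore gives
\[
\Delta_{k+1}\le\Delta_k-\mu_{k+1}\rho_k^q+\kappa\mu_{k+1}^{p^*}(1+\rho_k^q).
\]
Let $\widetilde\Delta_k=\Delta_k+\kappa\sum_{j>k}\mu_j^{p^*}$. Since $\mu_k\to0$, we have $\widetilde\Delta_{k+1}\le\widetilde\Delta_k-\frac12\mu_{k+1}\rho_k^q$ from some deterministic index on. As before, it follows that $\Delta_k$ converges on every path and has a deterministic bound, and that $\sum_k\mu_{k+1}r_k^q<\infty$ a.s. The second paragraph of the proof of Theorem \ref{thm:main} now applies with $q$ in place of $p$ in \eqref{eq:sum} and \eqref{eq:growth}. Dominated convergence gives the remaining claims.
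\end{proof}

\section{Regularising property}\label{sec:noisy}

Let $\|y^\delta-y\|\le\delta$, and let $x_k^\delta=x(\lambda_k^\delta)$ be the iterates \eqref{eq:sgd} computed from $y^\delta$, with $x_0^\delta=x_0$. Measuring the noise in another $\ell^r$-product norm changes $\delta$ by at most a constant factor, which is immaterial below. The function $D$ is still the one defined by the exact data.

In \cite[Theorem 4.3]{JK} the noisy iterates are compared with the exact ones. This requires continuous duality maps, and both $\X$ and $\Y$ are assumed there to be uniformly smooth. We instead apply \eqref{eq:gap} and \eqref{eq:growth}, in the mean, to the noisy iterates themselves.

\begin{theorem}\label{thm:reg}
Let Assumption \ref{ass} hold, let $\sum_k\mu_k=\infty$, and let $1-\kappa\mu_k^{p^*-1}\ge c>0$ for all $k$. Suppose that the deterministic stopping indices satisfy $k(\delta)\to\infty$ and $\delta^p\sum_{\ell=1}^{k(\delta)}\mu_\ell\to0$ as $\delta\searrow0$. Then
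\[
\lim_{\delta\searrow0}\E\big[\B(x_{k(\delta)}^\delta,\xh)\big]=0,
\]
where $\xh=x^\dagger$ if $\J(x_0)\in\overline{\range(A^*)}$.
\end{theorem}
\begin{proof}
Write $n=k(\delta)$, $s_n=\sum_{\ell=1}^n\mu_\ell$, $h_k=\lambda_{k+1}^\delta-\lambda_k^\delta$ and $\rho_k=\|A_{i_{k+1}}x_k^\delta-y^\delta_{i_{k+1}}\|$, and put
\[
d_k=\E[D(\lambda_k^\delta)],\qquad r_k=\big(N\E[\rho_k^p]\big)^{1/p}+\delta.
\]
Since $N\E[\rho_k^p]=\E[\|Ax_k^\delta-y^\delta\|^p]$, Minkowski's inequality gives $\E[\|Ax_k^\delta-y\|^p]^{1/p}\le r_k$. The last two relations in \eqref{eq:h} are unchanged, and the first becomes
\[
\DP{h_k}{Ax_k^\delta-y}\le-\mu_{k+1}\rho_k^p+\mu_{k+1}\delta\rho_k^{p-1}.
\]
Distinguishing whether $\delta\le c\rho_k/2$ or not, we see that $\delta\rho_k^{p-1}\le\frac c2\rho_k^p+(2/c)^{p-1}\delta^p$. The upper bound in \eqref{eq:D} and the inequality $r_k^p\le2^{p-1}(N\E[\rho_k^p]+\delta^p)$ then give
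\begin{equation}\label{eq:noisy}
d_{k+1}\le d_k-\frac c2\mu_{k+1}\E[\rho_k^p]+\Big(\frac2c\Big)^{p-1}\mu_{k+1}\delta^p\le d_k-a\mu_{k+1}r_k^p+b\mu_{k+1}\delta^p,
\end{equation}
with $a=2^{-p}c/N$ and $b=(2/c)^{p-1}+c/(2N)$.

Fix $\epsilon>0$ and $\eta\in\Y^*$ with $D(\eta)\le\epsilon$, and let $\delta$ be so small that $b\delta^ps_n\le\epsilon$. Summing \eqref{eq:noisy} shows that
\[
d_k\ge d_n-\epsilon\quad(0\le k\le n)\qquad\text{and}\qquad\sum_{k=0}^{n-1}\mu_{k+1}r_k^p\le M:=\frac{D(0)+\epsilon}{a}.
\]
Suppose that $d_n\ge3\epsilon$, and put $t_k=\E[\|\lambda_k^\delta-\eta\|^{p^*}]^{1/p^*}$. For $k<n$, the lower bound in \eqref{eq:D} and H\"older's inequality give
\[
\epsilon\le d_k-D(\eta)\le\E\big[\DP{\lambda_k^\delta-\eta}{Ax_k^\delta-y}\big]\le t_kr_k,
\]
and so, by Minkowski's inequality,
\[
t_{k+1}\le t_k+\mu_{k+1}\E[\rho_k^p]^{1/p^*}\le t_k+\mu_{k+1}r_k^{p-1}\le t_k\big(1+\mu_{k+1}r_k^p/\epsilon\big).
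\]
Thus $t_k\le T:=\|\eta\|e^{M/\epsilon}$ and $\epsilon\le Tr_k$ for all $k<n$, whence $\epsilon^ps_n\le T^pM$. But $T$ and $M$ do not depend on $\delta$, while $s_{k(\delta)}\to\infty$. Therefore $d_{k(\delta)}<3\epsilon$ for all sufficiently small $\delta$.
\end{proof}

\begin{remark}
Theorem \ref{thm:reg} admits data spaces such as $L^1$ and $L^\infty$, with any selection of the duality map. Non-smooth data spaces have been treated before, under \textit{a posteriori} stopping rules, by Real and Q.~Jin \cite{RJ} for the Landweber method, and by Bajpai, Mittal and Giri \cite{BMG} for a damped stochastic method under a compactness assumption. Those works include nonlinear problems, whereas Lemma \ref{lem:dual} relies on the linearity of $A$.
\end{remark}

\end{document}
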